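\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amsthm,amsfonts}
\usepackage{mathtools}
\usepackage{natbib}
\usepackage{bbm}
\usepackage{prodint}
\usepackage{booktabs}

\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\given}{\mid}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\indic}[1]{\mathbbm{1}(#1)}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\eps}{\varepsilon}

\title{A characterization of conservative sandwich variance estimation in pseudo-observation regression}
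\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Regression on jack-knife pseudo-observations is normally reported with the standard sandwich variance estimator. This estimator is inconsistent, but it is known to be conservative for survival and competing risks outcomes. In this paper, a necessary and sufficient condition for it to be conservative is given for any smooth base estimator and any coarsening of the data. The condition says that the base estimator cannot be improved by averaging its influence function with the one it has at a nearby distribution. For the Aalen--Johansen estimator, for which the method was first proposed, the guarantee holds if and only if the multi-state model allows at most one transition. In every other model, and under any amount of censoring, the asymptotic size of the usual two-group Wald test can be arbitrarily close to~1, even when the process is Markov in each group. The worst ratio of true to reported variance has the order of the expected number of transitions divided by the proportion in the smaller group. Censoring weights stratified on the current state restore the guarantee in every multi-state model, and weights from a Cox model are shown to have it too.
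\end{abstract}

\section{Introduction}

The pseudo-observation method turns an estimator of a mean into a regression method for incomplete data. The jack-knife pseudo-values of that estimator, here called the base estimator, take the place of the outcomes in an estimating equation. \cite{Andersen2003} introduced the method for state occupation probabilities in multi-state models. Their base estimator was the Aalen--Johansen estimator, and their standard errors came from the sandwich formula for independent observations.

Pseudo-observations are dependent, and the dependence matters to first order. \cite{Jacobsen2016} showed this for the Kaplan--Meier estimator, and \cite{Overgaard2017} found the asymptotic variance for general smooth base estimators. The sandwich estimator remains in routine use, with the support of results on the sign of its error. It is too large for a survival probability \citep{Jacobsen2016} and for a cumulative incidence \citep{Overgaard2018}. \cite{Overgaard2024} proved the same for general competing risks outcomes and stratified Kaplan--Meier weights, both for pseudo-observations and for two other weighting approaches.

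These results come from explicit calculations in models with a single transition. The method is applied much more widely, for instance to multi-state outcomes \citep{Overgaard2023} and to bivariate survival, where the results above are cited in support of the sandwich estimator \citep{TravisLumer2024}. It has remained unclear what causes the overestimation, and whether it can be relied on in the setting for which the method was designed.

Both questions are answered in this paper. Theorem~\ref{thm:char} characterizes the base estimators for which the sandwich estimator is conservative. Theorem~\ref{thm:dichotomy} shows that the Aalen--Johansen estimator is among them in competing risks models and in no other multi-state model. As soon as two consecutive transitions are possible, a nominal 5\% test can reject a true hypothesis with limiting probability arbitrarily close to~1. Theorem~\ref{thm:order} gives the exact order of the worst case. Theorem~\ref{thm:repair} provides a base estimator for which the sandwich estimator is conservative in every multi-state model.

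Several ingredients are due to others. The form of the asymptotic variance in Theorem~\ref{thm:expansion} is that of \cite{Overgaard2017}. It is derived here under a different smoothness condition, using the martingale interpolation of \cite{Jourdain2021}. Consistency of the Aalen--Johansen estimator without the Markov property is due to \cite{Datta2001}. \cite{Mao2026} writes that estimator as an augmented weighted estimator and studies its efficiency for the marginal probability. Censoring weights that depend on the current state go back to \cite{Robins1992}; see also \cite{Malani1995} and \cite{Datta2002}. For ordinary weighted estimating equations, it is well known that ignoring maximum likelihood estimation of the weights is conservative \citep{Robins1994,Lok2021}. Corollary~\ref{cor:projection} is a counterpart of that fact for pseudo-observations.

Section~\ref{sec:general} contains the general setting and the characterization, and section~\ref{sec:multistate} treats multi-state outcomes. An illness--death model is worked out in section~\ref{sec:example}. Section~\ref{sec:discussion} discusses the results, and the longer proofs are collected in appendix~\ref{sec:appendix}.

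\section{Regression analysis with pseudo-observations}
\label{sec:general}

Let $U$ be the complete information on an individual, let $F$ be its distribution, and let the outcome $Y$ be a bounded function of $U$. In place of $U$, a variable $O$ is observed. Its conditional distribution given $U$ is fixed but may be unknown, and its marginal distribution is denoted $P_F$. Covariates $X$ are also observed, and the data are $n$ independent replications of $(O,X)$.

The base estimator of $\E(Y)$ is $\hat\theta=\theta(P_n)$, where $P_n$ is the empirical distribution of $O_1,\dots,O_n$. Without loss of generality, the functional $\theta$ is taken to be homogeneous: $\theta(cQ)=c\,\theta(Q)$ for $c>0$. With $\hat\theta^{(i)}$ the estimate without observation $i$, the pseudo-observations are $\hat\theta_i=n\hat\theta-(n-1)\hat\theta^{(i)}$. A model $\mu(\beta;X)$ for $\E(Y\given X)$ is fitted by solving
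\begin{equation}\label{eq:ee}
\Psi_n(\beta):=\frac1n\sum_{i=1}^n u_i(\beta)=0,\qquad u_i(\beta)=A(\beta;X_i)\big(\hat\theta_i-\mu(\beta;X_i)\big).
\end{equation}
The sandwich estimator is $\hat J^{-1}(n^{-1}\sum_i u_iu_i\T)(\hat J^{-1})\T$ with $\hat J=-\partial\Psi_n/\partial\beta\T$, all evaluated at the solution.

A regression is called \emph{regular} if $\Psi(\beta)=\E(A(\beta;X)(Y-\mu(\beta;X)))$ has a zero $\beta_0$ at which $J=-\partial\Psi/\partial\beta\T$ is invertible, and if $A$, $\mu$ and their first two derivatives in $\beta$ are bounded near $\beta_0$. The model need not be correct. A \emph{two-group comparison} has $X\in\{0,1\}$, $\mu=\beta^{(0)}+\beta^{(1)}X$ and $A=(1,X)\T$.

Fix a reference distribution of $U$, and let $\mathcal F$ consist of the distributions whose density with respect to it is bounded and bounded away from 0.

\begin{assumption}\label{ass:consistent}
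The observation $O$ is independent of $X$ given $U$, and $\theta(P_F)=\E_F(Y)$ for all $F\in\mathcal F$.
\end{assumption}

Covariates that affect censoring must therefore be included in $U$ and handled by the base estimator. The next assumption concerns smoothness. It is verified below for each estimator considered. Measurability of $\theta$ as a function of the observations is taken for granted.

\begin{assumption}\label{ass:smooth}
There is a function $w\ge1$ with $\E(w(O)^4)<\infty$, defining the norm $\|\nu\|=\int w\,\d|\nu|$ on signed measures, such that the following holds for each $F\in\mathcal F$. For some $r>0$ and some $P_F$-Glivenko--Cantelli class $\mathcal C$, which contains $w$ and is bounded by a multiple of $w$, let $\mathcal N$ be the set of probability measures $Q$ with $\sup_{f\in\mathcal C}|\int f\,\d(Q-P_F)|\le r$. On the signed measures at distance less than $r$ from $\mathcal N$, the functional $\theta$ has bounded continuous Fr\'echet derivatives of orders 1 to 4, and $\theta_Q'(\nu)=\int\theta'_Q(\delta_o)\,\nu(\d o)$.
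\end{assumption}

Write $\psi_F(o)=\theta'_{P_F}(\delta_o)$. This is the influence function of the base estimator plus $\E_F(Y)$. For a bounded function $b$ of $U$, let $F_\eps$ have density proportional to $1+\eps b$ with respect to $F$, and define
\begin{align}
H_Fb&=\frac{\d}{\d\eps}\psi_{F_\eps}\Big|_{\eps=0},\label{eq:H}\\
D_F(b)&=\E_F\big((H_Fb)^2\big)+2\E_F\big(b\,\psi_F\,H_Fb\big).\label{eq:D}
\end{align}
Arguments $O$, $U$ and $X$ are often suppressed, as is the index $F$.

\begin{theorem}\label{thm:expansion}
Under Assumptions~\ref{ass:consistent} and~\ref{ass:smooth}, $\E(\psi\given U)=Y$, $\E(Hb\given U)=0$ and $H1=0$. In a regular regression, \eqref{eq:ee} has, with probability tending to 1, a solution such that $\sqrt n(\hat\beta-\beta_0)$ is asymptotically normal with mean 0 and some variance $\Sigma$. The sandwich estimator converges in probability to a matrix $\Sigma_\sw$. For a vector $a$, put $B=a\T J^{-1}A(\beta_0;X)$, $b=\E(B\given U)$ and $\mu=\mu(\beta_0;X)$. Then
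\begin{equation}\label{eq:variances}
\begin{aligned}
\sigma^2&:=a\T\Sigma a=\E\big((B(\psi-\mu)+Hb)^2\big),\\
\sigma_\sw^2&:=a\T\Sigma_\sw a=\E\big(B^2(\psi-\mu)^2\big),
\end{aligned}
\end{equation}
and $\sigma^2-\sigma_\sw^2=D_F(b)$.
\end{theorem}

The error of the sandwich estimator is thus governed by how the influence function changes with $F$. Since $\E(\psi_{F'}\given U)=Y$, the function $\psi_{F'}$ is an unbiased substitute for $Y$ under every $F\in\mathcal F$, and not only under $F'$. The characterization compares these substitutes.

\begin{theorem}\label{thm:char}
Under Assumptions~\ref{ass:consistent} and~\ref{ass:smooth}, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Sigma_\sw\ge\Sigma$ for every $F\in\mathcal F$, every distribution of $X$ given $U$ and every regular regression.
\item $\Sigma_\sw\ge\Sigma$ for every $F\in\mathcal F$ and every two-group comparison with $\P(X=1)=1/2$.
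\item For all $F,F'\in\mathcal F$, with $F_\eps=(1-\eps)F+\eps F'$,
\[
\liminf_{\eps\downarrow0}\frac1{\eps^2}\Big(\Var_F\Big(\frac{\psi_F+\psi_{F_\eps}}2\Big)-\Var_F(\psi_F)\Big)\ge0.
\]
\end{enumerate}
They imply that
\begin{equation}\label{eq:self}
\Var_F(\psi_F)\le\Var_F(\psi_{F'})\qquad\text{for all }F,F'\in\mathcal F.
\end{equation}
If $\{\psi_F:F\in\mathcal F\}$ is convex, they are equivalent to \eqref{eq:self}.
\end{theorem}

Both theorems are proved in the appendix. When (a) holds, the sandwich estimator is said to be \emph{always conservative}. The following sufficient condition is easy to check and also gives the size of the error.

\begin{corollary}\label{cor:projection}
In the setting of Theorem~\ref{thm:expansion}, suppose there is a linear space $\mathcal K$ of square integrable functions of $O$ such that $\psi_F-\psi_{F'}\in\mathcal K$ and $\E_F(\psi_Fk)=0$ for all $F,F'\in\mathcal F$ and $k\in\mathcal K$. Then the sandwich estimator is always conservative, and $\sigma_\sw^2-\sigma^2=\E((Hb)^2)$.
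\end{corollary}

\begin{proof}
Differentiating $\E_F((1+\eps b)\psi_{F_\eps}k)=0$ gives $\E(b\psi k)=-\E(k\,Hb)$ for $k$ in $\mathcal K$, and hence in its $L^2$ closure. By \eqref{eq:H}, $Hb$ belongs to that closure. Take $k=Hb$ and insert in \eqref{eq:D}.
\end{proof}

\begin{observation}\label{obs:general}
Three remarks on the characterization are in order.
\begin{enumerate}[label=(\alph*)]
\item Suppose the base estimator is efficient, in the sense that $\psi_F$ always has the smallest variance among functions of $O$ with conditional mean $Y$ given $U$. Then Corollary~\ref{cor:projection} applies with $\mathcal K=\{k:\E(k\given U)=0\}$, whatever the coarsening mechanism.
\item For a constant $c$,
\begin{equation}\label{eq:shift}
D_F(b+c)=D_F(b)+2c\E(\psi\,Hb).
\end{equation}
Thus, if $A$ has a constant component and $\E(\psi\,Hb)\ne0$ for some contrast, then $\Sigma_\sw-\Sigma$ has a negative eigenvalue in that very regression.
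\item Property \eqref{eq:self} says that the estimator makes the best choice among its own influence functions. A different notion of self-efficiency plays a similar role for variance estimation after multiple imputation \citep{Meng1994}.
\end{enumerate}
\end{observation}

\section{Regression analysis with a multi-state outcome}
\label{sec:multistate}

Now let $U=\xi$ be a right-continuous process on $[0,t]$ with finitely many states and $N<\infty$ transitions. No Markov property is assumed. Let $N_{hl}(u)$ count the transitions from $h$ to $l$ up to time $u$, and let $p_h(s)=\P(\xi(s)=h)$. A state is called transient if it is left with positive probability and absorbing otherwise. Let $T$ be the time of absorption, with $T=\infty$ if there is none.

The observation is $O=(C,\xi(\cdot\wedge C))$ for a censoring time $C>0$. None of the estimators below use the value of $C$ when $C\ge T\wedge t$. Let $G(s)=\P(C>s)$, let $\Lambda$ be the cumulative hazard of $C$, and put
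\[
M(s)=\indic{C\le s}-\int_0^s\indic{C\ge u}\Lambda(\d u),\qquad \Gamma(\d s)=\frac{\Lambda(\d s)}{G(s)}.
\]
The mass of $\Gamma$ on $(0,t)$ is $L=1/G(t-)-1$. Distributions may have atoms unless otherwise stated.

\begin{assumption}\label{ass:ms}
The time $C$ is independent of $(\xi,X)$, $G(t-)>0$, $\E(N^4)<\infty$, and $\inf_{s\le t}p_h(s)>0$ for every transient state $h$.
\end{assumption}

Consider $Y=y(\xi(t))$, with $y$ viewed as a column vector. For a measure $Q$ on the observation space, let
\[
N^Q_{hl}(u)=\int N_{hl}(u\wedge C)\,\d Q,\qquad R_h^Q(u)=Q(\xi(u-)=h,\,C\ge u),
\]
and let $p^Q(0)$ be the row vector with entries $Q(\xi(0)=h)$. The matrix $\Omega^Q$ has entries $\Omega^Q_{hl}(\d u)=N^Q_{hl}(\d u)/R^Q_h(u)$ for transient $h$ and $l\ne h$, zero rows for absorbing states, and zero row sums. The Aalen--Johansen estimator corresponds to
\[
\theta(Q)=p^Q(0)\,\Pi^Q(0,t)\,y,\qquad \Pi^Q(s,u)=\Prodi_{(s,u]}(I+\d\Omega^Q).
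\]
The superscript is dropped for $Q=P_F$. Two predictions of $Y$ from the state at time $s$ will appear,
\[
q(s,h)=(\Pi(s,t)y)_h,\qquad m(s,h)=\E(Y\given\xi(s)=h).
\]
They agree if $\xi$ is Markov. However, a process that is Markov given $X$ is in general not Markov marginally. Let $\dot q$ be the derivative of $q$ along the path $F_\eps$ in \eqref{eq:H}, and abbreviate $q_s=q(s,\xi(s))$, and likewise $\dot q_s$ and $m_s$. Let $\sigma_0^2=\E(B^2(Y-\mu)^2)$ be the asymptotic variance without censoring.

\begin{proposition}\label{prop:aj}
Under Assumption~\ref{ass:ms}, the Aalen--Johansen estimator satisfies Assumptions~\ref{ass:consistent} and~\ref{ass:smooth}, with
\begin{equation}\label{eq:ajpsi}
\psi=Y-\int_0^{t-}(Y-q_s)\frac{M(\d s)}{G(s)},\qquad Hb=\int_0^{t-}\dot q_s\frac{M(\d s)}{G(s)}.
\end{equation}
Consequently,
\begin{align}
\sigma^2&=\sigma_0^2+\int_0^{t-}\E\big((B(Y-q_s)-\dot q_s)^2\big)\,\Gamma(\d s),\label{eq:ajvar}\\
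\sigma_\sw^2&=\sigma_0^2+\int_0^{t-}\E\big(B^2(Y-q_s)^2\big)\,\Gamma(\d s).\label{eq:ajsw}
\end{align}
\end{proposition}

With a single transition, $\dot q_s$ is the conditional mean of $B(Y-q_s)$ given $\xi(s)$, so subtracting it reduces the second moment. This is the structure found by \cite{Overgaard2024}. With two transitions, $q(s,h)$ also depends on individuals who enter $h$ after time $s$, and $\dot q_s$ can be far larger than that conditional mean.

The next two theorems concern the group difference $\beta^{(1)}$ in a two-group comparison with $\P(X=1)=\alpha$, for which
\begin{equation}\label{eq:B}
B=\frac X\alpha-\frac{1-X}{1-\alpha}.
\end{equation}
If the difference is 0, the sandwich-based Wald test with critical value $z$ rejects with limiting probability $2\Phi(-z\sigma_\sw/\sigma)$, where $\Phi$ is the standard normal distribution function. A multi-state model is identified with its diagram, the directed graph of permitted transitions.

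\begin{theorem}\label{thm:dichotomy}
Fix a diagram and a censoring distribution with $0<G(t-)<1$. Consider Aalen--Johansen pseudo-observations for processes that follow the diagram and satisfy Assumption~\ref{ass:ms}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If the diagram does not permit two consecutive transitions, the sandwich estimator is always conservative.
\item If it does, there are two-group comparisons of a state occupation probability with $\sigma/\sigma_\sw$ arbitrarily large. The process can be taken to be Markov in each group, and the probability to be the same in the two groups at all times. In particular, the supremum of the limiting size of the Wald test is 1 at every nominal level.
\end{enumerate}
\end{theorem}

The construction for (b) uses groups of unequal size. The next result shows that many transitions have the same effect when the groups are equal. For a given outcome probability and censoring distribution, these two features determine the order of the worst case.

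\begin{theorem}\label{thm:order}
Suppose Assumption~\ref{ass:ms} holds, $0<G(t-)<1$, and the transition times have continuous distributions. In any two-group comparison based on Aalen--Johansen pseudo-observations, with $Y\in\{0,1\}$ and $\E(Y\given X)=\theta_0\in(0,1)$,
\[
\frac{\sigma}{\sigma_\sw}\le1+\Big(\frac{L\,\E(N)}{4\alpha(1-\alpha)\theta_0(1-\theta_0)}\Big)^{1/2}.
\]
Conversely, there is a $c>0$, depending only on $G$ and $t$, with the following property. For all $\bar N\ge1$ and $\alpha\le1/2$, there is such a comparison with $\theta_0=1/2$, $\E(N)=\bar N$, a time-homogeneous Markov process in each group, and
\[
\frac{\sigma}{\sigma_\sw}\ge c\,\Big(\frac{\bar N}{\alpha}\Big)^{1/2}-1.
\]
\end{theorem}

Corollary~\ref{cor:projection} suggests a remedy, namely a base estimator that has $m$ in place of $q$ in \eqref{eq:ajpsi}. One is obtained by stratifying the Kaplan--Meier censoring weights on the current state. For transient $h$, let
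\[
K_h^Q(\d s)=\frac{Q(C\in\d s,\,\xi(s)=h)}{Q(C>s,\,\xi(s)=h)},
\]
let $K^Q_h=0$ for absorbing $h$, and define
\begin{equation}\label{eq:strat}
\theta(Q)=\int W^QY\,\d Q,\qquad W^Q=\indic{C\ge T\wedge t}\Prodi_{s<t}\big(1+K^Q_{\xi(s)}(\d s)\big).
\end{equation}
In a sample, each censoring in a state multiplies the weights of those remaining in it by the number at risk there before the censoring divided by the number after.

\begin{theorem}\label{thm:repair}
Under Assumption~\ref{ass:ms}, let $Y$ be any bounded function of the path $\xi$. The base estimator \eqref{eq:strat} satisfies Assumptions~\ref{ass:consistent} and~\ref{ass:smooth}, and its sandwich estimator is always conservative. Specifically,
\begin{align}
\sigma_\sw^2&=\sigma_0^2+\int_0^{t-}\E\big(B^2(Y-m_s)^2\indic{T>s}\big)\,\Gamma(\d s),\label{eq:stratsw}\\
\sigma_\sw^2-\sigma^2&=\int_0^{t-}\sum_{h\textup{ transient}}p_h(s)\Cov(B,Y\given\xi(s)=h)^2\,\Gamma(\d s).\label{eq:stratgap}
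\end{align}
\end{theorem}

The same corollary settles the sign of the error for the Cox-weighted pseudo-observations of \cite{Binder2014} and \cite{Overgaard2019}. Assumption~\ref{ass:ms} is not imposed for this result.

\begin{proposition}\label{prop:cox}
Let $U=(\xi,Z)$ with $Z$ bounded and included in $O$. Given $(U,X)$, let $C$ have the continuous cumulative hazard $\Lambda_0(s)\exp(\gamma_0\T Z)$. Suppose $\P(T\wedge C\ge t)>0$ and that the partial likelihood for censoring before $T\wedge t$ has non-singular information. With the Cox and Breslow estimates $\hat\gamma$ and $\hat\Lambda_0$, let the base estimator be the average of
\[
\indic{C\ge T\wedge t}\exp\big(\hat\Lambda_0((T\wedge t)-)\,e^{\hat\gamma\T Z}\big)\,Y.
\]
Then Assumptions~\ref{ass:consistent} and~\ref{ass:smooth} hold, and the sandwich estimator is always conservative.
\end{proposition}

The proofs for this section are given in the appendix.

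\begin{observation}
For $Y=y(\xi(t))$, the estimator \eqref{eq:strat} compares with the Aalen--Johansen estimator as follows.
\begin{enumerate}[label=(\alph*)]
\item For the difference between two equally large groups, $B^2=4$. Since $\E((Y-m_s)^2)\le\E((Y-q_s)^2)$, the limit \eqref{eq:stratsw} is then at most \eqref{eq:ajsw}. The state-stratified interval has at least nominal coverage in the limit, and it is asymptotically no wider.
\item For an indicator outcome and the contrast \eqref{eq:B}, the variance obtained with \eqref{eq:strat} is at most $(1/4+L)/(\alpha(1-\alpha))$. In the examples behind Theorem~\ref{thm:order}, the variance obtained with the Aalen--Johansen estimator grows as $\bar N/\alpha^2$. A consistent variance estimator would therefore correct the level but leave an unbounded loss of efficiency.
\end{enumerate}
\end{observation}

\section{A theoretical example}
\label{sec:example}

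The variances can be found in closed form in an illness--death model with constant intensities. The states are 0 (healthy), 1 (ill) and 2 (dead), and $Y=\indic{\xi(t)=1}$. In both groups, a proportion $\eta\in(0,1)$ is ill at time 0 and the rest are healthy. With $\kappa=\eta/(1-\eta)$, let the intensities in group $x$ be
\[
0\to1:\ \kappa\rho_x,\qquad 0\to2:\ \lambda-\kappa\rho_x,\qquad 1\to2:\ \lambda+\rho_x,
\]
where $\rho_x\ge0$ and $\lambda\ge\kappa\max(\rho_0,\rho_1)$. The forward equations give $p_0(s)=(1-\eta)e^{-\lambda s}$ and $p_1(s)=\eta e^{-\lambda s}$ in either group. The groups thus share all occupation probabilities, and $\theta_0=\eta e^{-\lambda t}$.

It follows that $\Omega$ has the same form, with $\bar\rho=\alpha\rho_1+(1-\alpha)\rho_0$ in place of $\rho_x$. For the contrast \eqref{eq:B}, passing to $F_\eps$ replaces $\alpha$ by $\alpha+\eps$. Put $v=t-s$, $g_x=e^{-\rho_xv}$, $g=e^{-\bar\rho v}$ and $\dot g=-(\rho_1-\rho_0)vg$. Then
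\begin{align*}
q(s,1)&=e^{-\lambda v}g,& q(s,0)&=\kappa e^{-\lambda v}(1-g),\\
\dot q(s,1)&=e^{-\lambda v}\dot g,& \dot q(s,0)&=-\kappa e^{-\lambda v}\dot g,
\end{align*}
and $\E(Y\given\xi(s),X=x)$ is given by the first line with $g_x$ in place of $g$. Since $\xi(s)$ is independent of $X$ and $p_1(s)+\kappa^2p_0(s)=\kappa e^{-\lambda s}$, Proposition~\ref{prop:aj} yields
\begin{align}
\sigma^2-\sigma_\sw^2&=\kappa e^{-\lambda t}\int_0^{t-}e^{-\lambda v}\,\dot g\,\big(\dot g-2(g_1-g_0)\big)\,\Gamma(\d s),\label{eq:exgap}\\
\E(\psi\,Hb)&=-\kappa e^{-\lambda t}\int_0^{t-}e^{-\lambda v}\,\dot g\,\big(\alpha g_1+(1-\alpha)g_0-g\big)\,\Gamma(\d s).\label{eq:excross}
\end{align}

As in the example of \cite{Overgaard2024}, suppose half of the individuals are censored at one time $s$, so that $\Gamma$ is a unit mass. Take $\rho_0=0$, $\rho_1=1/(\alpha v)$ and $\lambda=\kappa\rho_1$, and let the illness become rare, $\eta\to0$. Then $g=e^{-1}$, $g_1=e^{-1/\alpha}$, and \eqref{eq:ajsw} and \eqref{eq:exgap} give
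\[
\frac{\sigma_\sw^2}{\theta_0}\to\frac{2+g^2-2gg_1}{\alpha}+\frac{2+g^2-2g}{1-\alpha},\qquad
\frac{\sigma^2-\sigma_\sw^2}{\theta_0}\to\frac g\alpha\Big(\frac g\alpha-2(1-g_1)\Big).
\]
Table~\ref{tab:size} shows the resulting variance ratios and test sizes.

\begin{table}[htbp]
\centering
\begin{tabular}{lrrrrr}
\toprule
$\alpha$ & 0.50 & 0.20 & 0.10 & 0.05 & 0.01\\
\midrule
$\sigma^2/\sigma_\sw^2$ & 0.89 & 0.98 & 1.27 & 1.89 & 6.95\\
Size (\%) & 3.8 & 4.8 & 8.2 & 15.4 & 45.7\\
\bottomrule
\end{tabular}
\caption{Ratio of true to reported variance, and limiting size of the nominal 5\% Wald test, in the illness--death example as $\eta\to0$.}
\label{tab:size}
\end{table}

Large ratios need strong effects here, but underestimation for some linear combination of the coefficients is the rule, also for equal groups.

\begin{proposition}\label{prop:generic}
Fix $\alpha,\eta\in(0,1)$ and any $G$ with $0<G(t-)<1$. Let each group follow an illness--death model with three unrestricted constant intensities. For Lebesgue-almost all values of the six intensities, $\Sigma_\sw-\Sigma$ has a negative eigenvalue.
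\end{proposition}

\begin{proof}
By \eqref{eq:ajpsi}, $\E(\psi\,Hb)=-\int_0^{t-}\E((Y-q_s)\dot q_s)\Gamma(\d s)$. Transition probabilities within a group are entire functions of the intensities, and the denominators $p_0$ and $p_1$ in $\Omega$ are locally bounded away from 0. Hence $q$ is analytic in the intensities and $\alpha$, uniformly in $s$, and $\E(\psi\,Hb)$ is real analytic on $(0,\infty)^6$. By strict convexity of the exponential function, \eqref{eq:excross} is non-zero when $0<\rho_0<\rho_1<\lambda/\kappa$. The zero set of this analytic function is therefore a null set, and Observation~\ref{obs:general}(b) applies outside it.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The overestimation found by \cite{Overgaard2024} for pseudo-observations reflects an optimality property of the Kaplan--Meier estimator. Any smooth consistent base estimator gives consistent regression estimates, but by Theorem~\ref{thm:char} its standard errors can be trusted in general only if it satisfies \eqref{eq:self}. The Aalen--Johansen estimator fits a Markov model to the pooled sample. This does not affect consistency, but the fitted model can be very sensitive to the composition of that sample, and the sensitivity enters the variance through $\dot q$.

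For multi-state outcomes, the results support two courses of action. The variance can be estimated consistently, as proposed by \cite{Overgaard2017}. Alternatively, the base estimator can be replaced by \eqref{eq:strat}, after which ordinary regression software gives conservative inference. The second course needs no tuning and also removes the unbounded loss of efficiency.

All results are limits as $n\to\infty$ at a fixed distribution, and finite samples have not been studied. Stratified weights may well be unstable when a state holds few individuals. Assumption~\ref{ass:ms} also excludes transient states that are empty at time 0. This restricts the positive results but not the counterexamples. Finally, the examples with equal groups in Theorem~\ref{thm:order} use a growing number of states. The largest ratio for the difference between equal groups in a fixed diagram has not been determined.

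\appendix

\section{Technical results and proofs}
\label{sec:appendix}

A derivative will be called \emph{integral} if, in each of its arguments $\nu$, it equals the $\nu$-integral of its values at Dirac measures. Under Assumption~\ref{ass:smooth}, all four derivatives of $\theta$ are integral. To see this, differentiate the identity for $\theta'_Q$ with respect to $Q$ under the integral sign, with a multiple of $w$ as dominating function, and use the symmetry of higher derivatives.

The first lemma replaces the true distribution by the observations one at a time, as in \cite{Jourdain2021}. Let $V_1,V_2,\dots$ be independent with distribution $P$ and $\E(w(V_1)^4)<\infty$. Put $d_i=\delta_{V_i}-P$ and $P_{n,j}=P+n^{-1}\sum_{i\le j}d_i$, so that $P_{n,n}$ is the empirical distribution. For a convex set $\mathcal N$ containing $P$, let $\mathcal E_j$ be the event that $P_{n,0},\dots,P_{n,j}\in\mathcal N$.

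\begin{lemma}\label{lem:swap}
\begin{enumerate}[label=\textup{(\alph*)}]
\item If a functional $\chi$ has two integral derivatives, bounded by $c_0$ on $\mathcal N$, then for $j\le n$
\[
\E\big(\indic{\mathcal E_j}(\chi(P_{n,j})-\chi(P))^2\big)\le c_1c_0^2/n,
\]
where $c_1$ depends only on $\E(w^4)$.
\item If a functional $\phi$ has three integral derivatives, bounded on $\mathcal N$, and $\P(\mathcal E_n)\to1$, then
\[
\phi(P_{n,n})=\phi(P)+\frac1n\sum_{i=1}^n\phi'_P(d_i)+O_{\P}(n^{-1}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $\mathcal E_j$, Taylor expansion of each step gives
\begin{equation}\label{eq:telescope}
\Big|\chi(P_{n,j})-\chi(P)-\frac1n\sum_{i\le j}\indic{\mathcal E_{i-1}}\chi'_{P_{n,i-1}}(d_i)\Big|\le\frac{c_0}{2n^2}\sum_{i\le j}\|d_i\|^2.
\end{equation}
The summands on the left are martingale differences, because the derivative is integral. Their normalized sum has second moment at most $c_0^2\E(\|d_1\|^2)/n$. The right side has second moment at most $c_0^2\E(\|d_1\|^4)/n^2$. As $\|d_1\|\le w(V_1)+\E(w)$, this proves (a).

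For (b), apply (a) to $\chi(Q)=\phi'_Q(\delta_v-P)$ for fixed $v$. Its derivatives are bounded by a constant times $w(v)+\E(w)$. Since $V_i$ is independent of $P_{n,i-1}$ and $\mathcal E_{i-1}$, integration over $v$ shows that the martingale differences
\[
\indic{\mathcal E_{i-1}}\big(\phi'_{P_{n,i-1}}(d_i)-\phi'_P(d_i)\big)
\]
have second moments $O(n^{-1})$, uniformly in $i$. Their average is therefore $O_{\P}(n^{-1})$. Now use \eqref{eq:telescope} for $\phi$ with $j=n$.
\end{proof}

Write $P=P_F$ and $P^b(\cdot)=\E(b(U)\indic{O\in\cdot})$. Homogeneity gives $\theta'_{cQ}=\theta'_Q$, so that $Hb(o)=\theta''_P(\delta_o,P^b)$ and $\theta''_P(P,\cdot)=0$. In particular, $H$ is linear, $H1=0$ and $\E(Hb)=0$.

\begin{lemma}\label{lem:pseudo}
Under Assumptions~\ref{ass:consistent} and~\ref{ass:smooth}, for any bounded function $B$ of $X$ and $b=\E(B\given U)$,
\begin{gather}
\frac1n\sum_iB(X_i)\hat\theta_i=\frac1n\sum_i\big(B(X_i)\psi(O_i)+Hb(O_i)\big)+O_{\P}(n^{-1}),\label{eq:lin}\\
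\frac1n\sum_i\big(\hat\theta_i-\psi(O_i)\big)^2=o_{\P}(1).\label{eq:ms}
\end{gather}
\end{lemma}

\begin{proof}
Since $P_{n,j}-P=(j/n)(P_j-P)$, the Glivenko--Cantelli property implies that $\max_{j\le n}\sup_{f\in\mathcal C}|\int f\,\d(P_{n,j}-P)|\to0$ almost surely. Thus $\P(\mathcal E_n)\to1$. The event $\mathcal E'=\{P_n\in\mathcal N,\ \max_iw(O_i)<nr\}$ also has probability tending to 1. By homogeneity, $\hat\theta_i=n(\theta(P_n)-\theta(P_n-\delta_{O_i}/n))$. Hence, on $\mathcal E'$ and for a constant $c$,
\begin{equation}\label{eq:ij}
|\hat\theta_i|\le c\,w(O_i),\qquad|\hat\theta_i-\theta'_{P_n}(\delta_{O_i})|\le c\,w(O_i)^2/n.
\end{equation}

For a measure $\bar Q$ on the space of $(O,X)$, let $Q$ be its first marginal and $Q^B$ the first marginal of $B\,\d\bar Q$. Put $\phi(\bar Q)=\theta'_Q(Q^B)$. By \eqref{eq:ij}, the left side of \eqref{eq:lin} is within $O_{\P}(n^{-1})$ of $\phi$ at the empirical distribution. The functional $\phi$ has three bounded integral derivatives on the convex set of probability measures $\bar Q$ with $Q\in\mathcal N$, because $\|Q^B\|\le\sup|B|\,(\E(w)+r)$ there. At the true distribution, $Q^B=P^b$ by Assumption~\ref{ass:consistent}. There, $\phi$ equals $\E(B\psi)$, and its derivative in the direction $\delta_{(o,x)}$ is $B(x)\psi(o)+Hb(o)$. Lemma~\ref{lem:swap}(b) gives \eqref{eq:lin}.

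Next, $\hat\theta_n=\theta'_{P_{n,n-1}}(\delta_{O_n})+O_{\P}(n^{-1})$ by \eqref{eq:ij} and the bound on $\theta''$. Lemma~\ref{lem:swap}(a) for $\chi(Q)=\theta'_Q(\delta_o)$, integrated over $o$, then gives $\hat\theta_n-\psi(O_n)\to0$ in probability. On $\mathcal E'$ this difference is bounded by a multiple of $w(O_n)$, so $\E(\indic{\mathcal E'}(\hat\theta_n-\psi(O_n))^2)\to0$. The event $\mathcal E'$ is symmetric in the observations, and \eqref{eq:ms} follows by exchangeability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
For bounded $b_1,b_2$ and small $\eps_1,\eps_2$, Assumption~\ref{ass:consistent} and homogeneity give
\[
\theta(P+\eps_1P^{b_1}+\eps_2P^{b_2})=\E\big((1+\eps_1b_1+\eps_2b_2)Y\big).
\]
The first derivative at 0 gives $\E(b_1\psi)=\E(b_1Y)$, and the mixed derivative gives $\E(b_1Hb_2)=0$. As $b_1$ is arbitrary, the two conditional means are as stated. They are unchanged if $X$ is added to the conditioning.

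Apply \eqref{eq:lin} to each component of $A(\beta_0;X)$. This shows that $\Psi_n(\beta_0)$ is within $O_{\P}(n^{-1})$ of an average of independent, identically distributed terms with mean 0 and finite variance. By \eqref{eq:ms}, replacing $\hat\theta_i$ with $\psi(O_i)$ changes the first two derivatives of $\Psi_n$ by $o_{\P}(1)$, uniformly near $\beta_0$. Hence the first derivative at $\beta_0$ tends to $-J$, and the second is uniformly $O_{\P}(1)$. With probability tending to 1, the map $\beta\mapsto\beta+J^{-1}\Psi_n(\beta)$ is then a contraction of the ball of radius $n^{-1/4}$ about $\beta_0$. Its fixed point satisfies $\hat\beta-\beta_0=J^{-1}\Psi_n(\beta_0)+o_{\P}(n^{-1/2})$. This proves asymptotic normality and the first line of \eqref{eq:variances}.

The second line follows from \eqref{eq:ms}, the Lipschitz continuity of $A$ and $\mu$ in $\beta$, and the law of large numbers. Finally, $\E(B\mu\,Hb)=0$ because $\E(Hb\given U,X)=0$, and $\E(B\psi\,Hb)=\E(b\psi\,Hb)$ because $\E(B\given U,O)=b$. The difference of the two lines is thus $D_F(b)$.
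\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Each of (a), (b) and (c) will be shown to be equivalent to
\begin{equation}\label{eq:neg}
D_F(b)\le0\qquad\text{for all }F\in\mathcal F\text{ and all bounded }b.
\end{equation}
By Theorem~\ref{thm:expansion}, \eqref{eq:neg} implies (a), and (a) clearly implies (b). Given $F$ and $b$, define a binary covariate by $\P(X=1\given U)=\frac12+\eta(b-\E(b))$ for a small $\eta>0$. The groups are equally large. As $a$ varies, $B$ runs through all affine functions of $X$. One of them is $\E(b)+(X-\frac12)/\eta$, whose conditional mean given $U$ is $b$. Hence (b) implies \eqref{eq:neg}.

Now fix $F,F'\in\mathcal F$ and put $b=\d F'/\d F-1$. Then $\d F_\eps=(1+\eps b)\,\d F$, and $F_\eps\in\mathcal F$ on an open interval containing $[0,1]$. Every bounded $b$ with mean 0 arises in this way after scaling. Write $\psi_\eps=\psi_{F_\eps}$. It has three derivatives in $\eps$, locally bounded by a multiple of $w$, and $\psi'_\eps=H_{F_\eps}b_\eps$ with $b_\eps=b/(1+\eps b)$. All the $\psi_\eps$ have mean $\E_F(Y)$ under $F$. The difference of variances in (c) therefore equals
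\begin{equation}\label{eq:mid}
\eps\E_F(\psi_0\psi_0')+\eps^2\Big(\frac12\E_F(\psi_0\psi_0'')+\frac14\E_F\big((\psi_0')^2\big)\Big)+O(\eps^3).
\end{equation}

Consider the condition
\begin{equation}\label{eq:orth}
\E_F(\psi_F\,H_Fb)=0\qquad\text{for all }F\in\mathcal F\text{ and all bounded }b.
\end{equation}
It follows from \eqref{eq:neg} by letting $c\to\pm\infty$ in \eqref{eq:shift}. It also follows from (c), by applying \eqref{eq:mid} to $b$ and $-b$ and using $H1=0$. So \eqref{eq:orth} may be assumed when comparing (c) with \eqref{eq:neg}. Applied at $F_\eps$, it reads $\E_F((1+\eps b)\psi_\eps\psi'_\eps)=0$. Differentiation at 0 gives
\[
\E_F(\psi_0\psi_0'')=-\E_F(b\psi_0\psi_0')-\E_F\big((\psi_0')^2\big).
\]
Thus \eqref{eq:mid} reduces to $-\frac14\eps^2D_F(b)+O(\eps^3)$. Under \eqref{eq:orth}, $D_F$ is a quadratic form that is unchanged by adding constants. Hence (c) is equivalent to \eqref{eq:neg}.

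Assume \eqref{eq:neg}, and let $S(\eps)=\E_F((1+\eps b)\psi_\eps^2)$. By \eqref{eq:orth}, $S'(\eps)=\E_F(b\psi_\eps^2)$, and so
\[
S''(\eps)=2\E_{F_\eps}(b_\eps\psi_\eps\psi_\eps')=D_{F_\eps}(b_\eps)-\E_{F_\eps}\big((\psi'_\eps)^2\big)\le0.
\]
Concavity gives $\E_F(\psi_F^2)=S(0)\le S(1)-S'(1)=\E_F(\psi_{F'}^2)$, which is \eqref{eq:self}. If the set of the $\psi_F$ is convex, the average in (c) belongs to it, and \eqref{eq:self} implies (c).
\end{proof}

Three facts are used repeatedly in the remaining proofs. The first is the identity
\begin{equation}\label{eq:weightid}
\frac{\indic{C\ge u}}{G(u-)}=1-\int_0^{u-}\frac{M(\d s)}{G(s)}.
\end{equation}
The second is the martingale isometry. If $f_1(s)$ and $f_2(s)$ are bounded functions of $(s,\xi,X)$, then, given $(\xi,X)$, the integrals $\int_0^{t-}f_j\,\d M/G$ have mean 0 and covariance $\int_0^{t-}f_1f_2\,\d\Gamma$; see Chapter~II of \cite{Andersen1993}. The third is Cauchy's estimate. If $\theta$ extends to a bounded holomorphic function on the complex measures at distance less than $2r$ from $\mathcal N$, then each of its derivatives is bounded at distance less than $r$. The Peano series, the forward and backward equations and Duhamel's formula for product integrals are as in \cite{Gill1990}.

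\begin{proof}[Proof of Proposition~\ref{prop:aj}]
Assumption~\ref{ass:ms} holds throughout $\mathcal F$ if it holds for one member. At $Q=P_F$, the factor $G(u-)$ cancels and $\Omega_{hl}(\d u)=\E(N_{hl}(\d u))/p_h(u-)$. Counting entries to and exits from each state and taking expectations gives $p(\d u)=p(u-)\Omega(\d u)$. Hence $p(u)=p(s)\Pi(s,u)$, and $\theta(P_F)=\E_F(Y)$.

Let $w$ be 1 plus the number of observed transitions. Let $\mathcal C$ consist of $w$, the indicators $\indic{\xi(s)=h,C>s}$ and their left limits in $s$. As processes in $s$, these indicators have variation at most $w$. They are thus differences of integrable monotone processes, and $\mathcal C$ is Glivenko--Cantelli. For small $r$, all complex $Q$ within $2r$ of $\mathcal N$ have $\|Q\|$ bounded and $|R^Q_h|$ bounded away from 0 for transient $h$. The map $Q\mapsto\Omega^Q$ is then bounded and holomorphic in total variation norm. By the Peano series, $\theta$ is bounded and holomorphic too.

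Put $p^Q(u)=p^Q(0)\Pi^Q(0,u)$ and $q^Q(u,\cdot)=\Pi^Q(u,t)y$. Duhamel's formula gives
\begin{multline*}
\theta'_Q(\nu)=p^\nu(0)\,q^Q(0,\cdot)\\
+\sum_{h\ne l}\int_{(0,t]}\frac{p_h^Q(u-)}{R_h^Q(u)}\big(q^Q(u,l)-q^Q(u,h)\big)\big(N_{hl}^\nu(\d u)-R_h^\nu(u)\Omega_{hl}^Q(\d u)\big),
\end{multline*}
with $h$ running over transient states. This is integral by Fubini's theorem, so Assumption~\ref{ass:smooth} holds.

The backward equation $q(\d u,h)=-\sum_{l\ne h}(q(u,l)-q(u,h))\Omega_{hl}(\d u)$ shows that the path $u\mapsto q_u$ satisfies
\[
\d q_u=\sum_{h\ne l}\big(q(u,l)-q(u,h)\big)\big(N_{hl}(\d u)-\indic{\xi(u-)=h}\Omega_{hl}(\d u)\big).
\]
Therefore $\psi=q(0,\xi(0))+\int_{(0,t]}\indic{C\ge u}G(u-)^{-1}\d q_u$. Insert \eqref{eq:weightid}, change the order of integration, and use $q_t=Y$. This gives the first part of \eqref{eq:ajpsi}, and differentiation along $F_\eps$ gives the second. Equations \eqref{eq:ajvar} and \eqref{eq:ajsw} follow from \eqref{eq:variances} and the isometry.
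\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(a) No transient state $h$ can be entered, so $\Pi_{hh}(s,u)=p_h(u)/p_h(s)$. Every transition leads to an absorbing state, so
\[
p_h(s)q(s,h)=p_h(t)y(h)+\sum_{l\ne h}y(l)\E\big(N_{hl}(t)-N_{hl}(s)\big)=p_h(s)m(s,h).
\]
Thus $q_s=m_s$ for every $F$. By \eqref{eq:ajpsi} and the isometry, Corollary~\ref{cor:projection} applies with
\begin{equation}\label{eq:K}
\mathcal K=\Big\{\int_0^{t-}f(s,\xi(s))\indic{T>s}\frac{M(\d s)}{G(s)}:f\text{ bounded}\Big\}.
\end{equation}

(b) Label two consecutive transitions $0\to1\to l$, where either $l=0$ or $l=2$. No other transitions are used. Given $\alpha$, choose $\eta>0$ with $\eta(1+t/\alpha)\le1/2$. For $0\le\rho\le1/\alpha$, define a Markov process as follows. It starts in state 1 with probability $\eta$ and otherwise in state 0. It moves from 1 to $l$ with intensity $\rho$, and from 0 to 1 with intensity $\rho\eta/p_0^\rho(u)$, where
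\[
p_0^\rho(u)=1-\eta-\rho\eta u\,\indic{l=2}\ge1/2.
\]
By the forward equations, states 0 and 1 have probabilities $p_0^\rho(u)$ and $\eta$ at time $u$. With $v=t-s$, the probability of being in state 1 at time $t$, given state 1 at time $s$, is
\[
g(\rho)=\begin{cases}e^{-\rho v},&l=2,\\ \eta+(1-\eta)e^{-\rho v/(1-\eta)},&l=0.\end{cases}
\]

Give group 0 the value $\rho=0$ and group 1 the value $\rho=1/\alpha$, and let $Y=\indic{\xi(t)=1}$. Assumption~\ref{ass:ms} holds. Occupation probabilities and expected transition counts are affine in $\rho$. The mixture with proportion $\alpha+\eps$ in group 1 therefore has the same $\Omega$ as the single process with $\rho=1+\eps/\alpha$. This mixture is $F_\eps$ for the contrast \eqref{eq:B}, so
\[
|\dot q(s,1)|=|g'(1)|/\alpha\ge ve^{-2v}/\alpha.
\]
The event $\xi(s)=1$ is independent of $X$, and thus
\[
|\E(B(Y-q_s)\given\xi(s)=1)|=|g(1/\alpha)-g(0)|\le1.
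\]
Keeping only this event in \eqref{eq:ajvar} and applying Jensen's inequality gives
\[
\sigma^2\ge\eta\int_0^{t-}\big(ve^{-2v}/\alpha-1\big)_+^2\,\Gamma(\d s).
\]

On the other hand, $\sum_hp_h(s)q(s,h)=\eta$, so $q(s,0)\le2\eta$. Also $q(s,1)\le1$, and $q(s,2)=0$ if $l=2$. Hence $\E((Y-q_s)^2\given X)\le\E(Y+q_s\given X)\le4\eta$. Since $\E(B^2)=1/(\alpha(1-\alpha))$, equation \eqref{eq:ajsw} gives $0<\sigma_\sw^2\le\eta(1+4L)/(\alpha(1-\alpha))$. Altogether,
\[
\frac{\sigma^2}{\sigma_\sw^2}\ge\frac{1-\alpha}{\alpha(1+4L)}\int_0^{t-}\big(ve^{-2v}-\alpha\big)_+^2\,\Gamma(\d s).
\]
Because $L>0$, the integral has a positive limit as $\alpha\to0$, and the ratio tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Put $e^2_b=\E((Hb)^2)=\int_0^{t-}\E(\dot q_s^2)\Gamma(\d s)$. By \eqref{eq:variances} and the triangle inequality,
\begin{equation}\label{eq:triangle}
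e_b-\sigma_\sw\le\sigma\le e_b+\sigma_\sw.
\end{equation}
Let $\omega=1/(\alpha(1-\alpha))$, which equals both $\max B-\min B$ and $\E(B^2)$.

For the upper bound, the derivative of $\Omega_{hl}$ along $F_\eps$ is, for $h\ne l$,
\[
\dot\Omega_{hl}(\d u)=\frac{\E(B\,N_{hl}(\d u))}{p_h(u)}-\E(B\given\xi(u)=h)\,\Omega_{hl}(\d u).
\]
Both terms lie between $(\min B)\,\Omega_{hl}(\d u)$ and $(\max B)\,\Omega_{hl}(\d u)$, so $|\dot\Omega_{hl}|\le\omega\,\Omega_{hl}$. By Duhamel's formula,
\[
\dot q(s,j)=\sum_{h\ne l}\int_s^t\Pi_{jh}(s,u)\big(q(u,l)-q(u,h)\big)\dot\Omega_{hl}(\d u).
\]
The Cauchy--Schwarz inequality gives $\dot q(s,j)^2\le\omega^2n_jv_j$, where
\begin{align*}
n_j&=\sum_{h\ne l}\int_s^t\Pi_{jh}(s,u)\,\Omega_{hl}(\d u),\\
v_j&=\sum_{h\ne l}\int_s^t\Pi_{jh}(s,u)\big(q(u,l)-q(u,h)\big)^2\Omega_{hl}(\d u).
\end{align*}
Since $\Omega$ is continuous, the forward and backward equations show that $v_j$ is the increment of $u\mapsto\sum_h\Pi_{jh}(s,u)q(u,h)^2$ over $[s,t]$. As $y^2=y$, this is $q(s,j)-q(s,j)^2\le1/4$. Moreover, $\sum_jp_j(s)n_j\le\E(N)$ because $p(s)\Pi(s,u)=p(u)$. Hence $e_b^2\le L\omega^2\E(N)/4$. Combining this with $\sigma_\sw^2\ge\sigma_0^2=\omega\theta_0(1-\theta_0)$ and \eqref{eq:triangle} proves the upper bound.

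For the lower bound, choose an even $k$ with $5\sqrt{\bar N}\le k\le7\sqrt{\bar N}$. Let the states be the integers modulo $k$, with a uniform initial distribution. Individuals in group 0 do not move. Those in group 1 move from $h$ to $h+1$ with intensity $\bar N/(\alpha t)$. Let $y$ be the indicator of $\{0,\dots,k/2-1\}$. Both groups remain uniformly distributed, so $\theta_0=1/2$ and Assumption~\ref{ass:ms} holds. Also, $\E(N)=\bar N$.

Put $\tau=1-s/t$. Under $F_\eps$, $q(s,h)$ is the mean of $y$ at $h$ plus a Poisson variable with mean $(1+\eps/\alpha)\bar N\tau$. With $\zeta=\exp(2\pi\mathrm i/k)$, its first Fourier coefficient is therefore
\[
\frac1k\sum_hq(s,h)\zeta^{-h}=\frac{2}{k(1-\zeta^{-1})}\exp\big((1+\eps/\alpha)\bar N\tau(\zeta-1)\big).
\]
Differentiate at $\eps=0$, and note that $\bar N(1-\cos(2\pi/k))\le2\pi^2/25<1$. By Bessel's inequality,
\[
\E(\dot q_s^2)\ge\Big(\frac{2\bar N\tau}{k\alpha}\Big)^2e^{-2}\ge\frac{\bar N\tau^2}{100\,\alpha^2}.
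\]
By \eqref{eq:ajsw}, $\sigma_\sw^2\le\omega(1+L)\le2(1+L)/\alpha$. The claim follows from \eqref{eq:triangle} with $c^2=\int_0^{t-}\tau^2\,\Gamma(\d s)/(200(1+L))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
At $Q=P_F$, $K_h(\d s)=\Lambda(\d s)/(1-\Delta\Lambda(s))$ for every transient $h$. Hence $W^Q$ equals $W=\indic{C\ge T\wedge t}/G((T\wedge t)-)$, and $\theta(P_F)=\E_F(Y)$.

Take $w$ and $\mathcal C$ as in the proof of Proposition~\ref{prop:aj}. For small $r$, the denominators in $K^Q_h$ are bounded away from 0 for $s<t$ and complex $Q$ within $2r$ of $\mathcal N$. So $Q\mapsto K_h^Q$ is bounded and holomorphic in total variation norm. By the Peano series, $Q\mapsto W^Q$ is bounded and holomorphic in supremum norm, and then so is $\theta$. Its derivative is
\begin{multline*}
\theta_Q'(\nu)=\int W^QY\,\d\nu+\sum_{h\text{ transient}}\int_0^{t-}\frac{\int W^QY\indic{\xi(s)=h}\,\d Q}{Q(C>s,\xi(s)=h)}\\
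\times\frac{\nu(C\in\d s,\xi(s)=h)-\nu(C>s,\xi(s)=h)K_h^Q(\d s)}{1+\Delta K_h^Q(s)},
\end{multline*}
which is integral. At $Q=P_F$ and $\nu=\delta_O$, the first fraction is $m(s,h)/G(s)$ and the second is $\indic{\xi(s)=h}M(\d s)$. By \eqref{eq:weightid} with $u=T\wedge t$,
\[
\psi=Y-\int_0^{t-}(Y-m_s)\indic{T>s}\frac{M(\d s)}{G(s)}.
\]
The isometry gives \eqref{eq:stratsw} and shows that Corollary~\ref{cor:projection} applies with the space \eqref{eq:K}. The derivative of $m(s,h)$ along $F_\eps$ is $\Cov(B,Y\given\xi(s)=h)$, so $\E((Hb)^2)$ is the right side of \eqref{eq:stratgap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cox}]
The conditions hold throughout $\mathcal F$ if they hold for one member. Put $R(s)=\indic{T>s,C\ge s}$, $N_C(s)=\indic{C\le s,C<T}$ and $M_C(\d s)=N_C(\d s)-R(s)e^{\gamma_0\T Z}\Lambda_0(\d s)$. With $S_j^Q(\gamma,s)=\int R(s)Z^{\otimes j}e^{\gamma\T Z}\d Q$, the partial likelihood score is
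\[
\ell(\gamma,Q)=\int\!\!\int_0^{t-}\Big(Z-\frac{S_1^Q(\gamma,s)}{S_0^Q(\gamma,s)}\Big)N_C(\d s)\,\d Q.
\]
Let $\mathcal I$ be the information matrix. Take $w=1$, and let $\mathcal C$ consist of $1$, $ZN_C(t-)$, and the functions $N_C(s)$ and $R(s)Z^{\otimes j}e^{\gamma_0\T Z}$ for $s<t$ and $j\le2$. These processes have bounded variation, so $\mathcal C$ is Glivenko--Cantelli.

Consider complex $\gamma$ in a small fixed ball about $\gamma_0$ and complex $Q$ within $2r$ of $\mathcal N$. For small $r$, $|S_0^Q|$ is bounded away from 0, so $\ell$ is bounded and holomorphic. Integration by parts gives $\ell(\gamma_0,Q)=O(r)$ and $\partial\ell(\gamma_0,Q)/\partial\gamma\T=-\mathcal I+O(r)$, uniformly in $Q$. For small $r$, the map $\gamma\mapsto\gamma+\mathcal I^{-1}\ell(\gamma,Q)$ is therefore a uniform contraction of a fixed smaller ball. Its fixed point $\gamma(Q)$ is a uniform limit of holomorphic iterates, and is thus bounded and holomorphic. For empirical $Q$ it is the Cox estimate, by concavity of the log partial likelihood. The Breslow functional, given by $\Lambda_0^Q(\d s)=\int N_C(\d s)\,\d Q/S_0^Q(\gamma(Q),s)$, and $\theta$ are then bounded and holomorphic. Their derivatives are integral by the chain rule and Fubini's theorem. At $P_F$ the functionals return $\gamma_0$, $\Lambda_0$ and $\E_F(Y)$. Both assumptions are thereby verified.

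At $P_F$ and in the direction $\delta_O$, the derivatives of $\gamma(Q)$ and $\Lambda_0^Q(s)$ are
\[
\dot\gamma=\mathcal I^{-1}\int_0^{t-}\Big(Z-\frac{S_1}{S_0}\Big)\d M_C,\qquad
\int_0^s\frac{\d M_C}{S_0}-\dot\gamma\T\int_0^s\frac{S_1}{S_0}\,\d\Lambda_0.
\]
Let $W$ be the true weight, which does not depend on $F$. It follows that $\psi_F-WY$ belongs to the space $\mathcal K$ of functions $k=\int_0^{t-}(f(s)+c\T Z)M_C(\d s)$ with $f$ bounded and $c$ a vector. Given such a $k$, multiply the censoring hazard before $T\wedge t$ by $\exp(\eps(f(s)+c\T Z))$. The Cox model still holds, so $\theta$ stays equal to $\E_F(Y)$. The distribution of $O$ has derivative $k\,\d P_F$ in total variation at $\eps=0$. Hence $\E_F(\psi_Fk)=0$, and Corollary~\ref{cor:projection} applies.
\end{proof}

\end{document}
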